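# A SHORT CONVERGENCE PROOF FOR AN ITERATIVELY REGULARIZED STOCHASTIC GRADIENT METHOD. A FIRST-PASSAGE APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Jadamba, Khan, Sama, and Yang. The theorem concerns a solvable monotone variational inequality in a Hilbert space, for a map of linear growth. It states that, under summability conditions on the parameters and on the possibly biased noise, the iteratively regularized projected stochastic gradient method almost surely tracks the regularized solutions. Our proof consists of one monotonicity inequality, the expansion of one square, and a first-passage estimate. It uses neither the Robbins-Siegmund theorem nor martingale convergence. A variant shows that the condition on the increments of the regularization parameters can be deleted when these parameters decrease to zero.

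**Keywords.** Almost sure convergence; Iterative regularization; Monotone variational inequality; Stochastic approximation.

## 1. Introduction

Let $K$ be a closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be monotone. We seek $u\in K$ with

$$\langle F(u),v-u\rangle\ge 0,\quad\text{for every } v\in K, \tag{1.1}$$

when the values of $F$ are observed with random errors $\omega_n$. Given step-sizes $\alpha_n>0$ and regularization parameters $\varepsilon_n>0$, the iteratively regularized projected stochastic gradient method reads

$$u_{n+1}=P_K\left[u_n-\alpha_n\left(F(u_n)+\varepsilon_nu_n+\omega_n\right)\right], \tag{1.2}$$

where $P_K$ is the projection onto $K$.

This note is concerned with the main theorem of Jadamba, Khan, Sama, and Yang [1, Theorem 2.3], who used (1.2) to identify random coefficients in partial differential equations. Their theorem, restated below as Theorem 2.1, allows an unbounded set $K$, a non-Lipschitz map of linear growth, and biased noise with unbounded variance.

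Iterative regularization goes back to Bakushinskii and Polyak [2] and Bruck [3]. Stochastic versions in finite dimensions were studied by Koshal, Nedić, and Shanbhag [4] for Lipschitz maps, by Yousefian, Nedić, and Shanbhag [5] with smoothing on bounded sets, and by Iusem, Jofré, and Thompson [6] with incremental projections. The analyses in [1, 4, 5, 6] compare the iterates with the regularized solutions and conclude by an almost-supermartingale convergence theorem, such as that of Robbins and Siegmund [7].

We keep the classical idea of comparing with the regularized solutions, and we simplify the argument in two ways. First, a single inequality bounds these solutions, controls their increments, and gives the descent of the iterates. Second, we follow the error only until it first exceeds a fixed level. Before that time the unbounded noise terms are dominated by a summable sequence of numbers, so adding up expectations is enough. The closest precedent known to us for this last step is the work of Neri, Pischke, and Powell [8], who replace martingale convergence by Ville's inequality.

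The note has four sections. Section 2 contains the complete proof of the theorem. Section 3, which that proof does not need, weakens one hypothesis in the case $\varepsilon_n\to0$. Section 4 closes with some remarks.

## 2. Convergence of the Iteratively Regularized Projected Stochastic Gradient Method

We write $\mathscr S(F,K)$ for the solution set of (1.1). The regularized solution $u_{\varepsilon_n}\in K$ is defined by

$$\langle F(u_{\varepsilon_n})+\varepsilon_nu_{\varepsilon_n},v-u_{\varepsilon_n}\rangle\ge0,\quad\text{for every } v\in K. \tag{2.1}$$

As in [1], the statement of the theorem presupposes that these solutions exist. They do whenever $F$ is monotone and hemicontinuous and $K$ is nonempty [9]. The proof in this section makes no use of continuity.

All random variables are defined on a probability space $(\Omega,\mathbb F,\mathbb P)$ with a filtration $\{\mathbb F_n\}$, and the $H$-valued ones are strongly measurable. The parameter sequences are deterministic. We set $\varepsilon_0:=0$, a convention that affects only the first term of the last series in $(A_3)$ below. The letter $C$ denotes deterministic constants independent of $n$.

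We begin with the only probabilistic tool that is needed.

**Lemma 2.1.** *Let $V_n\ge0$ be integrable and $\mathbb F_n$-measurable, and let $a_n,t_n\ge0$ be numbers with $\sum a_n=\infty$ and $\sum t_n<\infty$. If*

$$\mathbb E[V_{n+1}|\mathbb F_n]\le(1-a_n)V_n+t_n(1+V_n) \tag{2.2}$$

*for all large $n$, then $V_n\to0$ almost surely.*

*Proof.* Put $v_n:=\mathbb E[V_n]$. If $v_n\ge\gamma>0$ for all large $n$, then (2.2) gives $v_{n+1}\le v_n\exp(-a_n+(1+1/\gamma)t_n)$, which forces $v_n\to0$, a contradiction. Hence $\liminf v_n=0$.

Fix $\gamma\in(0,1]$ and a large $m$. Let $T$ be the first $n\ge m$ with $V_n>\gamma$, and let $T=\infty$ if there is none. For $n\ge m$, we have $V_n\le1$ on the event $\{T>n\}\in\mathbb F_n$, so (2.2) gives $\mathbb E[V_{T\wedge(n+1)}]\le\mathbb E[V_{T\wedge n}]+2t_n$. Summing,

$$\gamma\,\mathbb P(T\le n)\le\mathbb E[V_{T\wedge n}]\le v_m+2\sum_{k\ge m}t_k .$$

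Thus $\gamma\,\mathbb P(\limsup V_n>\gamma)\le v_m+2\sum_{k\ge m}t_k$. The right side has lower limit zero as $m\to\infty$, and $\gamma$ is arbitrary. □

We can now prove [1, Theorem 2.3].

**Theorem 2.1.** *Let $K\subset H$ be closed and convex, let $F:H\to H$ be monotone with $\mathscr S(F,K)\neq\emptyset$, and let $u_{\varepsilon_n}$ solve (2.1). Let $\{u_n\}$ be generated by (1.2) from a random $u_1\in K$ with $\mathbb E[\|u_1\|^2]<\infty$, and let $u_n$ be $\mathbb F_n$-measurable. Suppose that:*

**$(A_1)$** *For some $c>0$, $\|F(u)\|\le c(1+\|u\|)$ on $K$.*

**$(A_2)$** *For some $c_1\ge0$ and $c_2>0$,*

$$\|\mathbb E[\omega_n|\mathbb F_n]\|\le c_1\beta_n(1+\|F(u_n)\|),\qquad \mathbb E[\|\omega_n\|^2|\mathbb F_n]\le c_2\Big(1+\frac{\|F(u_n)\|^2}{\delta_n}\Big).$$

**$(A_3)$** *The positive sequences $\{\varepsilon_n\}$, $\{\alpha_n\}$, $\{\beta_n\}$, $\{\delta_n\}$ are bounded, and*

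$$\sum\alpha_n\varepsilon_n=\infty,\qquad \sum\Big(\alpha_n^2+\frac{\alpha_n^2}{\delta_n}+\alpha_n\beta_n\Big)<\infty,\qquad \sum\frac{1+\alpha_n\varepsilon_n}{\alpha_n\varepsilon_n}\left|\frac{\varepsilon_{n-1}-\varepsilon_n}{\varepsilon_n}\right|^2<\infty .$$

*Then $\|u_{n+1}-u_{\varepsilon_n}\|\to0$ almost surely.*

*Proof.* Write $x_n:=u_{\varepsilon_n}$, and take any $x_0\in\mathscr S(F,K)$, so that $x_0$ solves (2.1) with $\varepsilon_0=0$. Monotonicity and (2.1) give

$$\langle F(u)+\varepsilon_nu,u-x_n\rangle\ge\varepsilon_n\|u-x_n\|^2,\quad\text{for every } u\in K. \tag{2.3}$$

Take $u=x_m$. Since $\langle F(x_m)+\varepsilon_mx_m,x_m-x_n\rangle\le0$, we get

$$\varepsilon_n\|x_m-x_n\|^2\le(\varepsilon_n-\varepsilon_m)\langle x_m,x_m-x_n\rangle. \tag{2.4}$$

The case $m=0$ gives $\|x_n-x_0\|\le\|x_0\|$, so $\{x_n\}$ is bounded. The case $m=n-1$ then gives

$$d_n:=\|x_n-x_{n-1}\|\le C\,|\varepsilon_{n-1}-\varepsilon_n|/\varepsilon_n .$$

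Set $V_n:=\|u_n-x_{n-1}\|^2$, $p_n:=u_n-x_n$, $g_n:=F(u_n)+\varepsilon_nu_n+\omega_n$, and $a_n:=\alpha_n\varepsilon_n$. Since $P_K$ is nonexpansive and fixes $x_n$, (2.3) with $u=u_n$ yields

$$V_{n+1}\le\|p_n-\alpha_ng_n\|^2\le(1-2a_n)\|p_n\|^2-2\alpha_n\langle\omega_n,p_n\rangle+\alpha_n^2\|g_n\|^2. \tag{2.5}$$

By $(A_1)$ and the boundedness of $\{x_n\}$, each of $\|u_n\|^2$, $\|p_n\|^2$, and $\|F(u_n)\|^2$ is at most $C(1+V_n)$. Hence $(A_2)$ gives

$$|\langle\mathbb E[\omega_n|\mathbb F_n],p_n\rangle|\le C\beta_n(1+V_n),\qquad \mathbb E[\|g_n\|^2|\mathbb F_n]\le C(1+1/\delta_n)(1+V_n). \tag{2.6}$$

In particular, every $V_n$ is integrable, by induction. With $\tau_n:=\alpha_n^2+\alpha_n^2/\delta_n+\alpha_n\beta_n$, it follows that

$$\mathbb E[V_{n+1}|\mathbb F_n]\le(1-2a_n)\|p_n\|^2+C\tau_n(1+V_n).$$

Finally, $a_n\le1/2$ for large $n$, because $\alpha_n\to0$. For such $n$, the bounds $\|p_n\|\le\sqrt{V_n}+d_n$ and $2d_n\sqrt{V_n}\le a_nV_n+d_n^2/a_n$ give

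$$(1-2a_n)\|p_n\|^2\le(1-a_n)V_n+(1+1/a_n)d_n^2 .$$

So (2.2) holds with $t_n:=C\tau_n+(1+1/a_n)d_n^2$, which is summable by $(A_3)$. Lemma 2.1 gives $V_n\to0$ almost surely. □

**Remark 2.1.** The same proof covers [1, Theorem 2.4]. There the noise satisfies $\mathbb E[\omega_n|\mathbb F_n]=0$ and $\mathbb E[\|\omega_n\|^2|\mathbb F_n]\le\beta(1+\|u_n\|^2)$, so (2.6) holds with $\beta_n=0$ and $\delta_n=1$.

The convergence in Theorem 2.1 also holds in mean square. Indeed, (2.2) gives $1+v_n\le(1+v_m)\exp(\sum_{k\ge m}t_k)$ for $n\ge m$ and large $m$, and $\liminf v_m=0$.

**Remark 2.2.** The proof in [1] imports two results and contains one long computation. None of the three is needed here.

- It quotes an estimate for the regularized solutions, stated for decreasing parameters. Here the classical bounds are read off from (2.3), which the descent step requires anyway, and they hold for arbitrary positive parameters.
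- It writes $u_{\varepsilon_n}$ as a fixed point of the projected step. This brings in $F(u_n)-F(u_{\varepsilon_n})$, a ten-term expansion, and six auxiliary estimates. Here the three-term expansion (2.5), familiar from projected subgradient methods, leaves only the two bounds (2.6).
- It quotes the Robbins-Siegmund theorem, which rests on supermartingale convergence. Here Lemma 2.1 is proved from the definition of conditional expectation.

The statement of Lemma 2.1 is not new; it follows from [7] or from [8, Theorem 3.4]. Its proof uses the first-passage argument behind the maximal inequalities of Kolmogorov and Ville. Stopping at a level $\gamma\le1$ makes it unnecessary to construct the rescaled supermartingale used in [8].

## 3. A Weaker Condition on the Regularization Parameters

The last condition in $(A_3)$ pays for the motion of the regularized solutions. When $\varepsilon_n\to0$, as is assumed in [1], we can instead follow a point that moves along a fixed line segment. This leads to the following variant.

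**Theorem 3.1.** *Assume the hypotheses of Theorem 2.1, with the last condition in $(A_3)$ replaced by*

$$\varepsilon_n\to0\quad\text{and}\quad\sum\min\left\{|\varepsilon_n-\varepsilon_{n-1}|,\ \frac{|\varepsilon_n-\varepsilon_{n-1}|^2}{\alpha_n\varepsilon_n}\right\}<\infty. \tag{3.1}$$

*Then $u_{\varepsilon_n}$ converges strongly to some $z\in K$, and $\|u_n-z\|\to0$ almost surely. If $F$ is hemicontinuous, then $z$ is the minimal norm solution of (1.1).*

*Proof.* We keep the notation $x_n$, $g_n$, $a_n$, and $\tau_n$. The identity $2\langle x_m,x_m-x_n\rangle=\|x_m\|^2-\|x_n\|^2+\|x_m-x_n\|^2$ turns (2.4) into

$$(\varepsilon_n+\varepsilon_m)\|x_m-x_n\|^2\le(\varepsilon_n-\varepsilon_m)(\|x_m\|^2-\|x_n\|^2).$$

Thus $\|x_n\|\le\|x_m\|$ whenever $\varepsilon_m\le\varepsilon_n$, and $\|x_m-x_n\|^2\le\big|\|x_m\|^2-\|x_n\|^2\big|$. Since $\varepsilon_n\to0$, the norms $\|x_n\|$ converge to $R:=\sup_{m\ge1}\|x_m\|\le\|x_0\|$. So $\{x_n\}$ is a Cauchy sequence, with a limit $z\in K$. Rearranging (2.3), and then passing to the limit, we have for all $u\in K$

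$$\langle F(u),u-x_m\rangle\ge-\varepsilon_m\langle x_m,u-x_m\rangle,\qquad\langle F(u),u-z\rangle\ge0. \tag{3.2}$$

If $F$ is hemicontinuous, taking $u=z+s(v-z)$ with $v\in K$ and $s\downarrow0$ shows that $z\in\mathscr S(F,K)$. Its norm is minimal, because $x_0\in\mathscr S(F,K)$ was arbitrary.

Fix $\rho>0$, and choose $m\ge1$ so that $\sigma:=\|x_m-z\|$ satisfies $\sigma(\rho+R)\le\rho^2$. Constants may now depend on $\rho$ and $m$. Define

$$z_n:=z+\frac{\varepsilon_n}{\varepsilon_m}(x_m-z).$$

Let $n$ be so large that $\varepsilon_n\le\varepsilon_m$ and $a_n\le1/2$. Then $z_n\in K$ and $\|z_n-x_m\|\le\sigma$. For $u\in K$ and $p:=u-z_n$, add the two inequalities in (3.2) with weights $\varepsilon_n/\varepsilon_m$ and $1-\varepsilon_n/\varepsilon_m$. This gives $\langle F(u),p\rangle\ge-\varepsilon_n\langle x_m,u-x_m\rangle$, whence

$$\langle F(u)+\varepsilon_nu,p\rangle\ge\varepsilon_n\left(\|p\|^2+\langle z_n-x_m,p-x_m\rangle\right)\ge\varepsilon_n\left(\|p\|^2-\sigma(\|p\|+R)\right).$$

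If $\|p\|>\rho$, the choice of $m$ makes the right side at least $\varepsilon_n\|p\|(\|p\|-\rho)$. Put $Q(p):=(1-\rho/\|p\|)p$ for $\|p\|>\rho$, and $Q(p):=0$ otherwise. Then $\|p-Q(p)\|\le\rho$, and in both cases

$$\langle F(u)+\varepsilon_nu,Q(p)\rangle\ge\varepsilon_n\|Q(p)\|^2. \tag{3.3}$$

Set $W_n:=(\|u_n-z_{n-1}\|-\rho)_+^2$ and $q_n:=Q(u_n-z_n)$. As before, $u_n$ is square integrable, so $W_n$ is integrable. Since $z_n\in K$,

$$\|u_{n+1}-z_n\|\le\|u_n-z_n-\alpha_ng_n\|\le\|q_n-\alpha_ng_n\|+\rho,$$

and so $W_{n+1}\le\|q_n-\alpha_ng_n\|^2$. Each of $\|u_n\|^2$, $\|q_n\|^2$, and $\|F(u_n)\|^2$ is at most $C(1+W_n)$. Repeating (2.5) and (2.6), with (3.3) in place of (2.3), we obtain

$$\mathbb E[W_{n+1}|\mathbb F_n]\le(1-2a_n)\|q_n\|^2+C\tau_n(1+W_n).$$

Now $\|q_n\|\le\sqrt{W_n}+e_n$, where $e_n:=\|z_n-z_{n-1}\|\le C|\varepsilon_n-\varepsilon_{n-1}|$. The numbers $b_n:=\min\{e_n,e_n^2/a_n\}$ are summable by (3.1). Moreover, $e_n^2=\max\{e_n,a_n\}\,b_n\le Cb_n$, and

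$$2e_n\sqrt{W_n}\le\min\{e_n(1+W_n),\ a_nW_n+e_n^2/a_n\}\le a_nW_n+b_n(1+W_n).$$

Therefore $W_n$ satisfies (2.2) with $t_n=C(\tau_n+b_n)$, and Lemma 2.1 gives $W_n\to0$ almost surely. Since $z_n\to z$, we conclude that $\limsup\|u_n-z\|\le\rho$ almost surely. Taking $\rho=1/k$ for $k\in\mathbb N$ completes the proof. □

**Remark 3.1.** The last condition in $(A_3)$ implies that the series in (3.1) converges. That series also converges for every nonincreasing sequence $\{\varepsilon_n\}_{n\ge1}$. Hence the last condition in $(A_3)$ can be deleted when $\varepsilon_n\downarrow0$. For example, $\alpha_n=n^{-3/4}$ and $\varepsilon_n=n^{-1/4}$, with $\beta_n=\alpha_n$ and $\delta_n=1$, are admissible in Theorem 3.1 but not in Theorem 2.1.

**Remark 3.2.** Theorem 3.1 is a discrete stochastic counterpart of a theorem of Cominetti, Peypouquet, and Sorin [10] on deterministic monotone flows whose regularization parameter has bounded variation. For stochastic differential inclusions in finite dimensions, see Garrido, Pérez-Aros, and Staudigl [11]. For unconstrained smooth convex minimization, under different assumptions on the noise, Kassing, Weissmann, and Döring [12, Theorem 2.1] prove almost sure convergence assuming $\sum\alpha_n\varepsilon_n(\|z\|^2-\|u_{\varepsilon_n}\|^2)<\infty$.

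The convergence of $u_{\varepsilon_n}$ is classical [9]. Truncating a Lyapunov function to absorb nonsummable errors is also a known device; see, for instance, [13]. We are not aware of an earlier use of the points $z_n$.

## 4. Concluding Remarks

The convergence theorem of [1] follows, under its original hypotheses, from inequality (2.3), the nonexpansiveness of the projection, and one first-passage estimate. The proof of Theorem 2.1 needs neither that $\{\varepsilon_n\}$ decreases nor that it tends to zero. When it does decrease to zero, Theorem 3.1 shows that no condition on its increments is required. We have not addressed rates of convergence or random step-sizes.
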